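\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ks}{K_\sigma}
\newcommand{\Qgs}{Q_{g,\sigma}}
\newcommand{\Zgs}{Z_{g,\sigma}}
\newcommand{\txy}{t_{xy}}
\newcommand{\tyx}{t_{yx}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\Dir}{\mathcal{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Short proofs for locally-balanced MCMC proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Informed Metropolis-Hastings proposals reweight a symmetric kernel by a function $g$ of the ratio of target densities.
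Zanella proved that such proposals are locally-balanced if and only if $g(t)=t\,g(1/t)$, and that these choices of $g$ are asymptotically optimal in the Peskun ordering.
We give simpler proofs of both statements.
For the characterization, dividing $g$ by $1+t$ turns the invariant measure of the proposal into the integral of a bounded function.
The limit then follows from one application of bounded convergence, with no truncation or tail estimate, and the target density need not be bounded.
For the optimality, one chain of inequalities gives the comparison on general state spaces and replaces the product of two constants in the original bound by their minimum.
A two-state example attains the new bound.
\end{abstract}

\section{Introduction}
The Metropolis-Hastings (MH) algorithm \citep{Metropolis1953,Hastings1970} turns a proposal kernel $Q$ into a Markov chain that is reversible with respect to a target $\Pi(dx)=\pi(x)dx$.
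It does so by accepting a proposed move from $x$ to $y$ with probability
$$
\min\left\{1,\frac{\Pi(dy)Q(y,dx)}{\Pi(dx)Q(x,dy)}\right\}.
$$
Rejections are rare when $Q$ is itself close to being $\Pi$-reversible, and one would like to build proposals with this property from local evaluations of $\pi$.

\subsection{Informed proposals and local balance}
\citet{Zanella2020} considered proposals proportional to $g(\pi(y)/\pi(x))K(x,dy)$, with $K$ symmetric, and singled out the functions satisfying $g(t)=t\,g(1/t)$.
The main result of that paper has two parts (we use the numbering of the arXiv version of November 2017).
The first, Theorem~1 there, says that these are exactly the functions for which the proposal is reversible with respect to a distribution that tends to $\Pi$ as the step size vanishes.
The second, Theorem~3 there and its extension Theorem~5, says that any other $g$ is dominated by one of them in the sense of \citet{Peskun1973}, up to a factor that tends to one in many high-dimensional models.

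The difficulty in the first part is that $g(\pi(y)/\pi(x))$ can be unbounded, so that mass might be lost in the limit.
The original proof excludes this in a separate lemma.
It bounds a lower limit by Fatou's lemma.
For the upper limit it chooses an open set of finite measure, passes to the limit on that set using the boundedness of $\pi$, and estimates the complement by a second limiting argument.
Scheff\'e's lemma then concludes the proof.
We replace all of these steps with one identity, equation \eqref{eq:key} below.
This is our main simplification.

For the second part the saving is smaller.
We start from the same formula for the MH kernel as the original proof, but compare the two kernels directly instead of passing through their proposals.
This shortens the argument and improves the constants.

\subsection{Related work}
Several of our ingredients have appeared before.
\citet[Prop.~1]{Vogrinc2023} write the solutions of $g(t)=t\,g(1/t)$ as $\sqrt{t}$ times an even function of $\log t$, and note that any other solution can take the place of $\sqrt t$.
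A similar factorization of acceptance probabilities goes back to \citet{Hastings1970}.
The weight $1+t$ is studied by \citet{ZhouSmith2022}.
Closest to our argument, \citet[Lemma~2.1 and Prop.~2.2]{Livingstone2025} show that the invariant measure of the proposal is finite, for non-decreasing $g$, by bounding $g$ by $1+t$ and exchanging $x$ and $y$.
The same exchange occurs in the tail estimate of \citet[Lemma~1]{Zanella2020}.
Our observation is that, if $1+t$ is used as a factor of $g$ and not as an upper bound, the exchange gives an identity from which the limit can be read off.
We know of no earlier proof along these lines.

\subsection{Paper structure}
Section~\ref{sec:balance} states the characterization and Section~\ref{sec:peskun} the Peskun comparison, with its high-dimensional consequences.
Section~\ref{sec:discussion} comments on the scope of the arguments.
All proofs are in Appendix~\ref{app:proofs}, and none relies on a result of \citet{Zanella2020}.
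The two theorems are proved in Appendices~\ref{app:balance} and~\ref{app:peskun}, which use none of the other statements of this paper.

\section{Locally-balanced proposals}\label{sec:balance}
Throughout, $\sX$ is a topological space with its Borel sets, $dx$ is a $\sigma$-finite measure on it, and $\pi:\sX\to(0,\infty)$ is a probability density.
We write $\txy=\pi(y)/\pi(x)$.
A Markov kernel $K$ is \emph{symmetric} if the measure $K(x,dy)dx$ is unchanged when $x$ and $y$ are exchanged.
A family $\{\Ks\}_{\sigma>0}$ of symmetric kernels is \emph{local} if, for every $x$ and every bounded continuous $f$, we have $\int f(y)\Ks(x,dy)\to f(x)$ as $\sigma\downarrow0$.

The \emph{pointwise informed} proposal with weight function $g\geq0$ is
\begin{equation}\label{eq:proposal}
\Qgs(x,dy)=\frac{g(\txy)\Ks(x,dy)}{\Zgs(x)}\,,
\qquad
\Zgs(x)=\int_\sX g(\txy)\Ks(x,dy)\,.
\end{equation}
Whenever we speak of such a proposal it is understood to be well defined, meaning that $0<\Zgs(x)<\infty$ for $\Pi$-almost every $x$.

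\subsection{Heuristics: the weight \texorpdfstring{$1+t$}{1+t}}
Take first $g(t)=1+t$. Then
$$
\Zgs(x)\Pi(dx)\Qgs(x,dy)=\big(\pi(x)+\pi(y)\big)\Ks(x,dy)dx\,.
$$
This measure is symmetric, and its marginal is $\Pi+\Pi\Ks$.
Hence the proposal is reversible with respect to $\frac12(\Pi+\Pi\Ks)$, which tends to $\Pi$.
No mass can be lost here, because the total mass equals $2$ for every $\sigma$.

Any other continuous solution of $g(t)=t\,g(1/t)$ on $[0,\infty)$ differs from this one by a factor that is symmetric in $(x,y)$ and bounded.
Such a factor disturbs neither the reversibility nor the passage to the limit.

\subsection{Definition and characterization}
The following notion is due to \citet{Zanella2020}.

\begin{defi}
Kernels $\{Q_\sigma\}_{\sigma>0}$ are \emph{locally-balanced} with respect to $\Pi$ if there are probability measures $\Pi_\sigma$, tending weakly to $\Pi$ as $\sigma\downarrow0$, such that $Q_\sigma$ is $\Pi_\sigma$-reversible for every $\sigma$.
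\end{defi}

\begin{theorem}\label{thm:balance}
Let $g:[0,\infty)\to[0,\infty)$ be continuous with $g(1)>0$.
The proposals \eqref{eq:proposal} are locally-balanced with respect to $\Pi$, for every space $\sX$, continuous density $\pi$ and local family $\{\Ks\}_{\sigma>0}$, if and only if
\begin{equation}\label{eq:balancing}
g(t)=t\,g(1/t)\qquad\text{for all }t>0\,.
\end{equation}
\end{theorem}

Solutions of \eqref{eq:balancing} are called \emph{balancing functions}.
Theorem~\ref{thm:balance} contains Theorem~1 of \citet{Zanella2020}, where $\pi$ is also assumed to be bounded and $g$ to grow at most linearly.
The positivity and continuity of $\pi$ and the normalization $g(1)=1$ appear in the proof given there.
The condition $g(1)>0$ cannot be dropped: for $g(t)=|t-1|$ and a non-uniform target on two points, the proposal always changes state and so $\Pi_\sigma$ is uniform.

Zeros of $\pi$ may be allowed when $g(0)=0$.
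The proposal then lives on $\{\pi>0\}$ and the proof is unchanged.
(If $g(0)>0$, it could move to states where \eqref{eq:proposal} is undefined.)

The original proof, through Scheff\'e's lemma, also yields convergence in total variation.
This is not part of the theorem, but it too has a short proof, which moreover covers discontinuous targets.

\begin{prop}\label{prop:tv}
Let $g$ be a balancing function as in Theorem~\ref{thm:balance} and let $\{\Ks\}_{\sigma>0}$ be local.
Suppose that $\pi$ is a limit in $L^1(dx)$ of non-negative continuous functions, as is every continuous density and every Lebesgue density on $\R^n$.
Then $\Qgs$ is reversible with respect to a distribution $\Pi_\sigma$ that tends to $\Pi$ in total variation.
\end{prop}

\section{Peskun optimality}\label{sec:peskun}
We now fix one symmetric kernel $K$ and omit $\sigma$ from the notation.
The MH kernel with proposal $Q_g$ and target $\Pi$ is denoted by $P_g$.
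No continuity is needed in this section.

\subsection{Background on Peskun ordering}
Let $P$ be a $\Pi$-reversible kernel on a finite space, with eigenvalues $1=\lambda_1\geq\lambda_2\geq\dots$, and let $(X_k)_{k\geq1}$ be the stationary chain.
The usual measures of its efficiency are
$$
\Gap(P)=1-\lambda_2\,,
\qquad
\var_\pi(\varphi,P)=\lim_{T\to\infty}\frac1T\var\Big(\sum_{k=1}^T\varphi(X_k)\Big)\,.
$$
Both are controlled by the off-diagonal entries of $P$.

\begin{lemma}\label{lemma:peskun}
Let $P_1$ and $P_2$ be $\Pi$-reversible kernels on a finite space, and let $c>0$.
If $P_2(x,y)\leq c\,P_1(x,y)$ whenever $x\neq y$, then $\Gap(P_2)\leq c\Gap(P_1)$ and, for all $\varphi:\sX\to\R$,
$$
\var_\pi(\varphi,P_1)\leq c\var_\pi(\varphi,P_2)+(c-1)\var_\pi(\varphi)\,.
$$
\end{lemma}

This extension of the ordering of \citet{Peskun1973} is known; see \citet{Andrieu2018} and \citet[Thm.~2]{Zanella2020}.
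For completeness we include its standard variational proof, which goes back to \citet{Caracciolo1990}.

\subsection{Comparison with a balanced proposal}
Given a measurable $g:(0,\infty)\to(0,\infty)$, we follow \citet{Zanella2020} in setting
$$
\tg(t)=\min\{g(t),t\,g(1/t)\}\,,\quad
c_g=\esssup\frac{Z_g(y)}{Z_g(x)}\,,\quad
b_g=\esssup\frac{g(\txy)}{\txy\,g(\tyx)}\,,
$$
where the essential suprema refer to $K(x,dy)dx$.
The function $\tg$ satisfies \eqref{eq:balancing}.
Both constants are at least $1$, since exchanging $x$ and $y$ inverts the ratios.
An inequality involving an infinite constant is regarded as void.

\begin{theorem}\label{thm:peskun}
For $\Pi$-almost every $x$ and every measurable $A$ with $x\notin A$,
\begin{equation}\label{eq:peskun}
\frac{1}{b_g}\,P_{\tg}(x,A)\;\leq\;P_g(x,A)\;\leq\;\min\{c_g,c_{\tg}\}\,P_{\tg}(x,A)\,.
\end{equation}
\end{theorem}

Theorem~3 of \citet{Zanella2020} is the upper bound on finite spaces, with the larger constant $c_gc_{\tg}$.
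Theorem~5 there is the two-sided bound on general spaces, with constants $1/(b_gc_gc_{\tg})$ and $c_gc_{\tg}$.
Both follow from \eqref{eq:peskun}.

\begin{ex}[The upper bound is attained]
Let $\sX=\{0,1\}$, $K\equiv\frac12$, $\pi(1)/\pi(0)=s>1$ and $g(t)=t$, so that $\tg(t)=\min\{t,1\}$.
Then $Z_g(0)=\frac{1+s}{2}$, $Z_{\tg}(0)=1$ and $Z_g(1)=Z_{\tg}(1)=\frac{1+s}{2s}$. Hence
$$
c_g=s\,,\qquad c_{\tg}=\frac{2s}{1+s}\,,\qquad P_g(0,1)=\frac{s}{1+s}\,,\qquad P_{\tg}(0,1)=\frac12\,.
$$
The upper bound in \eqref{eq:peskun} is an equality, while the constant $c_gc_{\tg}$ is too large by the factor $s$.
\end{ex}

\subsection{High-dimensional regime}
Consider a sequence of finite models along which $c_g\to1$.
By Theorem~\ref{thm:peskun}, Lemma~\ref{lemma:peskun} applies to $P_1=P_{\tg}$ and $P_2=P_g$ with a constant tending to $1$.
In this sense balancing functions are asymptotically optimal.
The condition $c_g\to1$ can be checked by the counting argument of \citet[Prop.~1]{Zanella2020}, which we state in a form covering the three models of that paper at once.

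\begin{prop}\label{prop:count}
Let $\sX$ be finite and let $K$ apply one of $N$ involutions $s_1,\dots,s_N$ of $\sX$, chosen uniformly.
Suppose that all the ratios $r_i(x)=\pi(s_ix)/\pi(x)$ lie in a set $I$ and that, for every $x$ and $j$, at most $D$ indices $i$ have $r_i(s_jx)\neq r_i(x)$.
Then
$$
c_g\leq1+\frac{D}{N}\,\frac{\sup_Ig}{\inf_Ig}\,.
$$
\end{prop}

\begin{ex}[Independent bits]
Let $\pi(x)=\prod_{i=1}^np_i^{1-x_i}(1-p_i)^{x_i}$ on $\{0,1\}^n$, with the $p_i$ bounded away from $0$ and $1$, and let each move flip one bit.
The ratio $r_i(x)=((1-p_i)/p_i)^{1-2x_i}$ depends only on $x_i$, so $N=n$ and $D=1$.
\end{ex}

\begin{ex}[Permutations]
Let $\pi(\rho)\propto\prod_{i=1}^nw_{i\rho(i)}$ on the permutations of $\{1,\dots,n\}$, with weights bounded away from $0$ and $\infty$, and let each move exchange two values $\rho(i)$ and $\rho(j)$.
The ratio $w_{i\rho(j)}w_{j\rho(i)}/(w_{i\rho(i)}w_{j\rho(j)})$ is affected only by moves whose pair meets $\{i,j\}$, so $N=n(n-1)/2$ and $D=2n-3$.
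\end{ex}

\begin{ex}[Ising model]
Let $\pi(x)\propto\exp(\sum_i\alpha_ix_i+\lambda\sum_{i\sim j}x_ix_j)$ for spins $x_i=\pm1$ on an $n\times n$ lattice, with $\lambda$ fixed and the $\alpha_i$ bounded, and let each move flip one spin.
Here $r_i(x)=\exp(-2x_i(\alpha_i+\lambda\sum_{j:\,j\sim i}x_j))$, so $N=n^2$ and $D=5$.
\end{ex}

In each of the three models $D/N\to0$, and $I$ can be taken to be a compact subset of $(0,\infty)$ independent of $n$.
Thus $c_g\to1$ whenever $g$ and $1/g$ are locally bounded.

\section{Discussion}\label{sec:discussion}
The balancing equation plays two roles in the proof of Theorem~\ref{thm:balance}.
It gives reversibility, as is well known.
It also supplies the domination needed to take the limit, because it ties the values of $g$ at large ratios to its values on $[0,1]$.
Writing $g$ as a multiple of $1+t$ displays both roles in one formula.

Our arguments concern the class of balancing functions as a whole and do not rank its members.
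That is a separate question, studied through scaling limits by \citet[Sec.~4]{Zanella2020} and \citet{Vogrinc2023}, and we have not revisited it.

\begin{thebibliography}{9}

\bibitem[Andrieu et~al.(2018)]{Andrieu2018}
C.~Andrieu, A.~Lee and M.~Vihola.
Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers.
\emph{Bernoulli}, 24:842--872, 2018.

\bibitem[Caracciolo et~al.(1990)]{Caracciolo1990}
S.~Caracciolo, A.~Pelissetto and A.~D. Sokal.
Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints.
\emph{Journal of Statistical Physics}, 60:1--53, 1990.

\bibitem[Hastings(1970)]{Hastings1970}
W.~K. Hastings.
Monte Carlo sampling methods using Markov chains and their applications.
\emph{Biometrika}, 57:97--109, 1970.

\bibitem[Livingstone et~al.(2025)]{Livingstone2025}
S.~Livingstone, G.~Vasdekis and G.~Zanella.
Foundations of locally-balanced Markov processes.
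arXiv:2504.13322, 2025.

\bibitem[Metropolis et~al.(1953)]{Metropolis1953}
N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller and E.~Teller.
Equation of state calculations by fast computing machines.
\emph{Journal of Chemical Physics}, 21:1087--1092, 1953.

\bibitem[Peskun(1973)]{Peskun1973}
P.~H. Peskun.
Optimum Monte-Carlo sampling using Markov chains.
\emph{Biometrika}, 60:607--612, 1973.

\bibitem[Vogrinc et~al.(2023)]{Vogrinc2023}
J.~Vogrinc, S.~Livingstone and G.~Zanella.
Optimal design of the Barker proposal and other locally balanced Metropolis-Hastings algorithms.
\emph{Biometrika}, 110:579--595, 2023. arXiv:2201.01123.

\bibitem[Zanella(2020)]{Zanella2020}
G.~Zanella.
Informed proposals for local MCMC in discrete spaces.
\emph{Journal of the American Statistical Association}, 115:852--865, 2020. arXiv:1711.07424.

\bibitem[Zhou and Smith(2022)]{ZhouSmith2022}
Q.~Zhou and A.~Smith.
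Rapid convergence of informed importance tempering.
In \emph{Proceedings of AISTATS}, 2022. arXiv:2107.10827.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:balance}}\label{app:balance}
\begin{proof}
\emph{Sufficiency.}
Put $h(t)=g(t)/(1+t)$.
Equation \eqref{eq:balancing} says that $h(t)=h(1/t)$, so the continuous function $h$ is bounded by its maximum on $[0,1]$.
By \eqref{eq:proposal},
\begin{equation}\label{eq:flow}
\Zgs(x)\Pi(dx)\Qgs(x,dy)=\big(\pi(x)+\pi(y)\big)\,h(\txy)\,\Ks(x,dy)dx\,.
\end{equation}
The right-hand side is symmetric in $(x,y)$, so $\Qgs$ is reversible with respect to $\Zgs(x)\Pi(dx)$.

Let $f$ be bounded and continuous.
Integrate $f(x)$ against \eqref{eq:flow} and exchange $x$ and $y$ in the term containing the summand $\pi(y)$. This gives
\begin{equation}\label{eq:key}
\int f\,\Zgs\,d\Pi=\int\Pi(dx)\int\big(f(x)+f(y)\big)\,h(\txy)\,\Ks(x,dy)\,.
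\end{equation}
The integrand on the right is bounded uniformly in $(x,y)$ and continuous in $y$.
Hence the inner integral tends to $2h(1)f(x)=g(1)f(x)$ as $\sigma\downarrow0$, and by bounded convergence $\int f\Zgs\,d\Pi\to g(1)\int f\,d\Pi$.
The case $f=1$ shows that the mass of $\Zgs(x)\Pi(dx)$ is finite and tends to $g(1)>0$.
Dividing by this mass gives probability measures $\Pi_\sigma$ that tend weakly to $\Pi$.

\emph{Necessity.}
As in \citet{Zanella2020}, two states suffice.
Given $t>0$, take $\sX=\{0,1\}$ with the counting measure, $\pi(1)=t\,\pi(0)$ and $\Ks(0,1)=\Ks(1,0)=\sigma/(2+2\sigma)$.
Reversibility with respect to $\Pi_\sigma$ reads
$$
\Pi_\sigma(\{0\})\,\frac{g(t)}{\Zgs(0)}=\Pi_\sigma(\{1\})\,\frac{g(1/t)}{\Zgs(1)}\,.
$$
Both denominators tend to $g(1)>0$.
If $\Pi_\sigma$ tends to $\Pi$, we obtain $\pi(0)g(t)=\pi(1)g(1/t)$, which is \eqref{eq:balancing}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tv}}
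\begin{proof}
Equation \eqref{eq:flow}, and \eqref{eq:key} with $f=1$, do not use the continuity of $\pi$.
So $\Qgs$ is still reversible with respect to the finite measure $\Zgs(x)\Pi(dx)$, and it suffices to show that $\Zgs\to g(1)$ in $L^1(\Pi)$.

For a non-negative integrable $u$, symmetry gives
$$
\Delta_\sigma(u):=\iint|u(x)-u(y)|\,\Ks(x,dy)dx=2\iint\big(u(x)-u(y)\big)_+\Ks(x,dy)dx\,.
$$
If $u$ is continuous, the last integral over $y$ is at most $u(x)$ and tends to $0$, so $\Delta_\sigma(u)\to0$ by dominated convergence.
Since $\Delta_\sigma(\pi)\leq\Delta_\sigma(u)+2\|\pi-u\|_{L^1(dx)}$, also $\Delta_\sigma(\pi)\to0$.

The function $g$ is continuous at $1$ and satisfies $g(t)\leq(1+t)\sup h$.
Hence for each $\epsilon>0$ there is a constant $C$ with $|g(t)-g(1)|\leq\epsilon+C|t-1|$ for all $t\geq0$.
It follows that $\int|\Zgs-g(1)|\,d\Pi\leq\epsilon+C\Delta_\sigma(\pi)$.
Let $\sigma\downarrow0$ and then $\epsilon\downarrow0$.
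\end{proof}

\subsection{Proof of Lemma \ref{lemma:peskun}}
\begin{proof}
For a $\Pi$-reversible $P$ put
$$
\Dir_P(f)=\langle f,f-Pf\rangle_\pi=\frac12\sum_{x\neq y}\pi(x)P(x,y)\big(f(x)-f(y)\big)^2.
$$
The hypothesis gives $\Dir_{P_2}\leq c\,\Dir_{P_1}$.
The first claim follows because $\Gap(P)$ is the minimum of $\Dir_P(f)$ over all $f$ with $\var_\pi(f)=1$.

For the second, assume that $\varphi$ has mean zero, and let $\varphi_i$ be its coordinates in an orthonormal eigenbasis of $P$.
The covariance at lag $k$ is $\sum_i\lambda_i^k\varphi_i^2$, which gives the usual formula $\var_\pi(\varphi,P)=\sum_i\varphi_i^2(1+\lambda_i)/(1-\lambda_i)$.
Here terms with $\varphi_i=0$ are omitted and the value $+\infty$ is allowed.
Thus
$$
\var_\pi(\varphi,P)+\var_\pi(\varphi)=2\sum_i\frac{\varphi_i^2}{1-\lambda_i}=2\sup_f\big\{2\langle f,\varphi\rangle_\pi-\Dir_P(f)\big\}\,,
$$
where the supremum is computed one coordinate at a time.
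Using $\Dir_{P_1}\geq\Dir_{P_2}/c$ and replacing $f$ by $cf$, the supremum for $P_1$ is at most $c$ times that for $P_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:peskun}}\label{app:peskun}
\begin{proof}
Multiplying the proposal by the acceptance probability shows that, away from $x$, the measure $P_g(x,\cdot)$ has density
$$
p_g(x,y)=\min\left\{\frac{g(\txy)}{Z_g(x)}\,,\,\frac{\txy\,g(\tyx)}{Z_g(y)}\right\}
$$
with respect to $K(x,\cdot)$.
Let $m$ and $M$ be the smaller and the larger of the two denominators, and define $\tilde m$ and $\tilde M$ likewise for $\tg$.
The smaller numerator is $\tg(\txy)$, so $\tg(\txy)/M\leq p_g\leq\tg(\txy)/m$.
For $\tg$ the two numerators coincide, so $p_{\tg}=\tg(\txy)/\tilde M$.

Integrating $\tg(\txy)\leq g(\txy)\leq b_g\,\tg(\txy)$ gives $Z_{\tg}\leq Z_g\leq b_gZ_{\tg}$ almost everywhere.
Both marginals of $K(x,dy)dx$ equal the reference measure, so for almost every pair $(x,y)$ we have $\tilde m\leq m$ and $\tilde M\leq M\leq b_g\tilde M$. Therefore
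$$
\frac1{b_g}\;\leq\;\frac{\tilde M}{M}\;\leq\;\frac{p_g(x,y)}{p_{\tg}(x,y)}\;\leq\;\frac{\tilde M}{m}\;\leq\;\min\left\{\frac Mm\,,\,\frac{\tilde M}{\tilde m}\right\}\;\leq\;\min\{c_g,c_{\tg}\}\,.
$$
Multiplying by $p_{\tg}(x,y)$ and integrating over $y\in A$ against $K(x,dy)$ gives \eqref{eq:peskun}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}
\begin{proof}
We have $Z_g(x)=N^{-1}\sum_{i=1}^Ng(r_i(x))\geq\inf_Ig$.
Passing from $x$ to $s_jx$ alters at most $D$ terms of the sum, so $Z_g(s_jx)\leq Z_g(x)+(D/N)\sup_Ig$.
Dividing by $Z_g(x)$ gives the bound.
\end{proof}

\end{document}
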